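\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[english]{babel}
\usepackage{a4}

\newcommand{\poa}{\textup{PoA}}
\newcommand{\opt}{\mathit{OPT}}
\newcommand{\eoe}{\hfill$\triangleleft$}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Limits of Collusion in Throughput Scheduling Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In a throughput scheduling game, $n$ players with one machine each select disjoint sets of weighted jobs with release dates and deadlines. De Jong and Uetz determined the price of anarchy of the more general set packing games when up to $k$ players collude, and left open whether their bound is tight for scheduling. We show that it is tight for unrelated machines, and that identical machines are hardly better. On $n\ge3$ identical machines, $\alpha$-approximate $k$-collusion equilibria have price of anarchy exactly $\alpha+(n-k)/n$ whenever $\alpha\ge\max\{1,1+(k-2)/n\}$. For exact equilibria and $k\ge2$, it lies between $1+(n-k)/(n+k-2)$ and $1+(n-k)/n$. In the same range of $\alpha$ we also find the exact price of anarchy of outcomes that are in addition subgame perfect. For every fixed $\alpha\ge1$, coalitions of size $o(n)$ give no asymptotic improvement over either the Nash bound $\alpha+1$ or the sequential bound $\sqrt[\alpha]{e}/(\sqrt[\alpha]{e}-1)$.
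\end{abstract}

\section{Introduction}\label{sec:intro}
In throughput scheduling we are given jobs with weights, processing times and time windows, and we look for a non-preemptive schedule of a subset of maximum weight. The problem turns into a game when the machines belong to $n$ different players, each of whom maximizes the weight on her own machine, and no job can be taken twice. This is the main example of the \emph{set packing games} of de Jong and Uetz~\cite{JU}, in which the sets that a player may select form an arbitrary downward closed family.

De Jong and Uetz show that $\alpha$-approximate Nash equilibria have price of anarchy $\alpha+1$, and they identify two ways to do better. One is sequential play, which lowers the bound to $\sqrt[\alpha]{e}/(\sqrt[\alpha]{e}-1)$ in symmetric games. The other is collusion of up to $k$ players, which lowers it to $\alpha+(n-k)/(n-1)$. The first two bounds are tight already for scheduling on identical machines. The third is shown to be tight only by an abstract set system, and the authors point out that they have no matching scheduling instance \cite[Sect.~8]{JU}. This leaves room for a large improvement. The general bound is close to $\alpha+1$ unless a constant fraction of all players collude, but in scheduling games small coalitions might already be effective, at least on identical machines or together with sequential play.

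We show that they are not. For unrelated machines, a simple instance matches the bound $\alpha+(n-k)/(n-1)$. For symmetric games, define
\begin{align}
C(\alpha)&=\alpha+\frac{n-k}{n}\,,\label{eq:C}\\
D(\alpha)&=\left(1-\Bigl(1-\frac{k}{\alpha n}\Bigr)\Bigl(1-\frac1{\alpha n}\Bigr)^{n-k}\right)^{-1}.\label{eq:D}
\end{align}
We prove that the $k$-collusion price of anarchy of symmetric set packing games, with one set per player, equals $C(\alpha)$. It drops to $D(\alpha)$ if the outcome must also be subgame perfect. Our main result is that both values are already the price of anarchy of scheduling on $n\ge3$ identical machines, provided that $\alpha\ge\alpha_0:=1+(k-2)/n$. For $k\le2$ this includes exact equilibria. For $1\le\alpha<\alpha_0$ we do not determine the exact values, but we prove the lower bounds $(\alpha/\alpha_0)C(\alpha_0)$ and $(\alpha/\alpha_0)D(\alpha_0)$. This settles the asymptotic question for every fixed $\alpha\ge1$. On identical machines, the two prices of anarchy converge to their values without collusion if and only if $k=o(n)$.

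\section{Motivation \& Related Work}
Suppose that jobs are offered on a platform to many providers with the same equipment. A few providers can easily agree to pool their jobs and share the revenue, while an agreement among a constant fraction of them comes close to central planning. Our results say that, in the worst case, only the second kind of agreement makes a difference.

There is also an algorithmic reading. For $\alpha=1$, the $k$-collusion equilibria are the local optima of the heuristic that empties $k$ machines and refills them optimally. The subgame perfect outcomes are the outputs of the greedy algorithm that fills the machines optimally one after the other. For $k=o(n)$, our instances show that this local search has locality gap $2-o(1)$, and that starting it from a greedy schedule guarantees no better ratio than $e/(e-1)-o(1)$. For centralized approximation algorithms, see \cite{BarNoy,ILM} and the recent paper~\cite{AGTW}.

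Throughput scheduling games go back to de Jong, Uetz and Wombacher~\cite{JUW}. The collusion concept is taken from Hayrapetyan et al.~\cite{HTW}, and the sequential price of anarchy from Paes Leme et al.~\cite{PST}. More recently, Ferguson et al.~\cite{FPPM} bounded the $k$-strong price of anarchy of common interest resource allocation games by linear programming. Like the collusion example in~\cite{JU}, their worst cases use freely designed strategy sets.

Our results for abstract symmetric games use known methods. When $\alpha=1$ and $k$ divides $n$, the value $C(1)=2-k/n$ is the guarantee of Nemhauser, Wolsey and Fisher~\cite{NWF} for the interchange heuristic in submodular maximization. For $k=1$, the value $D(\alpha)$ is the greedy bound from \cite{BarNoy,JU}, and $C(\alpha)$ is the ratio of \cite[Example~3]{JU}. Our upper bound proofs adapt the arguments in \cite{BarNoy,JU}, and Example~\ref{ex:grid} is a variant of the familiar grid instance for greedy covering, see e.g.~\cite{HP}.

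The main new ingredient is the construction for identical machines. Here we cannot prescribe the strategy sets. A job that has one position in the equilibrium and another in the optimum may also take every position in between, on every machine, and all of these deviations must be excluded. We do so by putting prices on points in time, which amounts to weak duality for the time-indexed linear program used by Bar-Noy et al.~\cite{BarNoy}.

\section{Preliminaries}
We use the model of~\cite{JU}. There are $n\ge2$ players and a finite set $J$ of items with weights $w_j\ge0$. Player $i$ has a downward closed family $\mathcal S_i\subseteq2^J$ of feasible sets. A \emph{solution} $S=(S_1,\dots,S_n)$ consists of pairwise disjoint sets $S_i\in\mathcal S_i$. We also write $S$ for their union, $w(\cdot)$ for total weight, and $\opt$ for a solution of maximum weight. A game is \emph{symmetric} if all $\mathcal S_i$ are equal. Every player selects a single set, which is the case $x_i=1$ in~\cite{JU}.

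In a \emph{throughput scheduling game} the items are jobs, and each player has one machine. A set is feasible if the machine can process its jobs one at a time, without preemption, each within its window $[r_j,d_j]$. On \emph{unrelated} machines the processing times may depend on the machine, and on \emph{identical} machines they do not. A job is \emph{fixed on} an interval $I$ if its window is $I$ and its processing time is the length of $I$.

Throughout, $\alpha\ge1$ and $1\le k\le n$. A solution $S$ is an \emph{$\alpha$-approximate $k$-collusion equilibrium} if
\begin{equation}\label{eq:coll}
\sum\nolimits_{i\in K}w(T_i)\le\alpha\sum\nolimits_{i\in K}w(S_i)
\end{equation}
for every coalition $K$ of at most $k$ players and all disjoint sets $T_i\in\mathcal S_i$, $i\in K$, that avoid $\bigcup_{j\notin K}S_j$. In sequential play, a player's payoff is not affected by rational successors \cite[Sect.~3]{JU}. So $S$ is the outcome of an \emph{$\alpha$-approximate subgame perfect equilibrium} for the order $1,\dots,n$ exactly if
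\begin{equation}\label{eq:spe}
w(T)\le\alpha w(S_i)\quad\text{for all $i$ and all $T\in\mathcal S_i$ that avoid }\bigcup\nolimits_{j<i}S_j\,.
\end{equation}

For given $n,k,\alpha$ and a class of games, the \emph{$k$-collusion} \poa\ is the supremum of $w(\opt)/w(S)$ over all games in the class with $w(\opt)>0$ and all solutions $S$ satisfying~\eqref{eq:coll}. The \emph{combined} \poa\ is the same supremum over solutions satisfying both \eqref{eq:coll} and~\eqref{eq:spe}. We use the latter only for symmetric games, where fixing the order loses no generality.

\section{An Illustrating Example}
The following fragment shows how time windows can make identical machines depend on each other. It only serves as intuition.

\begin{example}\label{ex:idea}
Consider consecutive time intervals $t=1,\dots,n$, called cells. Cell $t$ consists of a \emph{post} of length $1$ followed by a \emph{slot} of length $3t$. On every post, $n$ jobs called \emph{separators} are fixed. There are also $n$ jobs of each type $t$. They have processing time $3t$ and a very early release date, and they are due at the end of slot $t$.\eoe
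\end{example}

Together, $n$ machines can process all jobs within the cells. Now let each player hold all jobs of one type, and process them before the first cell. A coalition of $k$ players controls only $k$ types. As long as it processes the separators, the other $n-k$ slots are useless to it, because for each of its jobs the later slots come too late and the earlier slots are too short. So it fills only a fraction $k/n$ of the slots on its machines.

This is not an equilibrium, since all machines are idle during the cells. We can repair that by giving each player a long job that covers the cells and is worth as much as the separators and $k$ slots. But for a large price of anarchy, the optimum has to process these long jobs as well. They therefore need slots of their own, which must be covered in turn. Section~\ref{sec:ident} carries out this recursion.

\section{Warmup: Unrelated Machines}
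When machines may differ, no recursion is needed.

\begin{theorem}\label{thm:unrel}
The $k$-collusion $\poa=\alpha+\frac{n-k}{n-1}$ for throughput scheduling games on unrelated machines, even if every job is fixed on an interval and can be processed by at most two machines.
\end{theorem}

The upper bound holds for all set packing games \cite[Sect.~8]{JU}. For the lower bound, note that we can exclude a job from a machine by making its processing time there longer than its window.

\begin{example}\label{ex:unrel}
For every player $j$, a job $g_j$ of weight $\alpha(n-1)-(k-1)$ is fixed on $[j,j+1]$, and only machine $j$ can process it. For all $i\ne j$, a job $x_{ij}$ of weight $1$ is fixed on $[j+\frac{i-1}n,j+\frac in]$, and only machines $i$ and $j$ can process it.\eoe
\end{example}

\begin{proof}[of the lower bound]
Let $S_j=\{x_{ij}:i\ne j\}$, so that $w(S_j)=n-1$. Consider a coalition $K$ of size $h\le k$. The jobs $x_{ij}$ with $i,j\in K$ have total weight $h(h-1)$. Apart from these, machine $j\in K$ can only use $g_j$ and the $n-h$ jobs $x_{ij}$ with $i\notin K$, each of which overlaps $g_j$. So $K$ obtains at most
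\[
h\bigl(h-1+\max\{\alpha(n-1)-(k-1),\,n-h\}\bigr)\le\alpha h(n-1)\,,
\]
which proves~\eqref{eq:coll}. On the other hand, every machine $i$ can process $g_i$ together with all $x_{ij}$, $j\neq i$, for a weight of $\alpha(n-1)+n-k$.\qed
\end{proof}

\section{Symmetric Set Packing Games}\label{sec:sym}
Next we determine what symmetry alone guarantees. This gives the upper bounds for identical machines, as well as an equilibrium test that we use again later.

\begin{theorem}\label{thm:sym}
For symmetric set packing games, the $k$-collusion $\poa=C(\alpha)$ and the combined $\poa=D(\alpha)$.
\end{theorem}

\begin{proof}[of the upper bounds]
Let $S$ satisfy~\eqref{eq:coll}, and draw two sets $K$ and $L$ of $k$ players independently and uniformly. By symmetry, coalition $K$ may select the sets $\opt_\ell$, $\ell\in L$, without the items held by players outside $K$. Taking expectations in~\eqref{eq:coll} gives
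\[
\frac kn\Bigl(w(\opt\setminus S)+\frac kn\,w(\opt\cap S)\Bigr)\le\alpha\,\frac kn\,w(S)\,.
\]
Hence $w(\opt)\le\alpha w(S)+(1-\frac kn)w(\opt\cap S)\le C(\alpha)w(S)$.

Now let $S$ also satisfy~\eqref{eq:spe}, and put $Q_i=w(\opt)-\sum_{j<i}w(S_j)$. The $n$ feasible sets $\opt_\ell\setminus\bigcup_{j<i}S_j$ have total weight at least $Q_i$. Player $i$ may select the heaviest of them, so $w(S_i)\ge Q_i/(\alpha n)$ and $Q_{i+1}\le(1-\frac1{\alpha n})Q_i$. For $i=n-k+1$, the coalition of the last $k$ players may select the $k$ heaviest, so $Q_{n+1}\le(1-\frac k{\alpha n})Q_{n-k+1}$. Altogether,
\[
w(\opt)-w(S)=Q_{n+1}\le\Bigl(1-\frac k{\alpha n}\Bigr)\Bigl(1-\frac1{\alpha n}\Bigr)^{n-k}w(\opt)\,,
\]
that is, $w(\opt)\le D(\alpha)w(S)$.\qed
\end{proof}

In our lower bound instances, the payoffs are proportional to a \emph{profile} $(a_1,\dots,a_n)$. Fix a real parameter $M\ge n$. The \emph{flat} profile has $a_i=1$ for all $i$, and the \emph{geometric} profile has
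\[
a_i=\Bigl(\frac M{M-1}\Bigr)^{\max\{0,\,n-k+1-i\}}.
\]
In both cases $1=a_n\le\dots\le a_1<e$, because $n-k\le M-1$. For the geometric profile, downward induction on $\ell$ shows that
\begin{equation}\label{eq:geo}
M-k+\sum\nolimits_{i\ge\ell}a_i=Ma_\ell\qquad\text{for }\ell\le n-k+1\,.
\end{equation}
Let $A=\sum_ia_i$. Using \eqref{eq:geo} with $\ell=1$ in the second case, we get
\begin{equation}\label{eq:ratio}
\frac{M-k+A}{A}=\begin{cases}C(M/n)&\text{for the flat profile,}\\ D(M/n)&\text{for the geometric profile.}\end{cases}
\end{equation}

A \emph{tariff} is a pair $(v,b)$ with $b=(b_1,\dots,b_n)$, of one of the following two kinds. The second kind is only defined for the geometric profile.
\begin{itemize}
\item $v=1$, and $b$ is the indicator vector of a set of exactly $k$ players.
\item For some $\ell\le n-k+1$, we have $v=a_\ell$, $b_i=a_i$ for $i\ge\ell$, and $b_i=0$ for $i<\ell$.
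\end{itemize}
By the definition and~\eqref{eq:geo}, every tariff satisfies
\begin{gather}
v\ge1\,,\qquad0\le b_i\le v\,,\qquad M-k+\sum\nolimits_ib_i=Mv\,,\label{eq:t1}\\
b_i\le1+b_j\quad\text{whenever $i<j$ and $a_i\le1+a_j$}\,.\label{eq:t2}
\end{gather}
Given a solution $S$ and a tariff, the \emph{tariff value} of an item in $S_i$ is $b_i/a_i$ times its weight. The tariff value of an item outside $S$ is its weight.

\begin{lemma}\label{lem:test}
Let $S$ be a solution of a symmetric game with $w(S_i)=a_iW$ for all $i$, where $W>0$. Suppose that for every tariff $(v,b)$, every feasible set has tariff value at most $\alpha vW$. Then $S$ satisfies~\eqref{eq:coll}. If the profile is geometric, $S$ also satisfies~\eqref{eq:spe}.
\end{lemma}

\begin{proof}
For a coalition $K$ with $|K|\le k$, take the tariff of the first kind for a set that contains $K$. Among the items available to $K$, it only affects those in $S_i$, $i\in K$, and it scales their total down from $a_iW$ to $W$. So the weight that $K$ can obtain is at most
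\[
|K|\,\alpha W+\sum\nolimits_{i\in K}(a_i-1)W\le\alpha\sum\nolimits_{i\in K}a_iW\,.
\]
To check \eqref{eq:spe} for player $i$, take the tariff of the second kind with $\ell=\min\{i,n-k+1\}$. Then $v=a_i$, and every item outside $\bigcup_{j<i}S_j$ has tariff value equal to its weight.\qed
\end{proof}

\begin{example}\label{ex:grid}
Let $M=\alpha n$. The items form a grid with rows $0,\dots,n$ and $n$ columns. Items in row $0$ have weight $M-k$, and items in row $i\ge1$ have weight $a_i$. A set is feasible if it lies within one column, or within one of the rows $1,\dots,n$.\eoe
\end{example}

\begin{proof}[of the lower bounds in Theorem~\ref{thm:sym}]
Let $S_i$ be row $i$, and $W=n$. By~\eqref{eq:t1}, row $i$ has tariff value $nb_i\le vW$, and a column has tariff value $Mv=\alpha vW$. So Lemma~\ref{lem:test} applies. The columns form a solution of weight $n(M-k+A)$, while $w(S)=nA$. Both bounds now follow from~\eqref{eq:ratio}.\qed
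\end{proof}

\section{Identical Machines}\label{sec:ident}
We now come to the main result.

\begin{theorem}\label{thm:main}
Consider throughput scheduling games on $n\ge3$ identical machines, and let $\alpha_0=1+(k-2)/n$.
\begin{enumerate}
\item If $\alpha\ge\max\{1,\alpha_0\}$, the $k$-collusion $\poa=C(\alpha)$ and the combined $\poa=D(\alpha)$.
\item If $1\le\alpha<\alpha_0$, the $k$-collusion \poa\ lies between $\frac\alpha{\alpha_0}C(\alpha_0)$ and $C(\alpha)$, and the combined \poa\ lies between $\frac\alpha{\alpha_0}D(\alpha_0)$ and $D(\alpha)$.
\end{enumerate}
\end{theorem}

The upper bounds are given by Theorem~\ref{thm:sym}. All lower bounds come from the next lemma.

\begin{lemma}\label{lem:main}
Let $n\ge3$ and $M\ge n+k-2$, and let $N$ be an integer with $n\le N\le M$. For either profile and every $\delta>0$, there are a game on $n$ identical machines, a solution $S$ and a number $W>0$ such that
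\begin{itemize}
\item[\textup{(a)}] $w(S_i)=a_iW$ for all $i$,
\item[\textup{(b)}] $w(\opt)\ge(1-\delta)\frac nN(M-k+A)W$, and
\item[\textup{(c)}] for every tariff $(v,b)$, every feasible set has tariff value at most $\frac MNvW$.
\end{itemize}
\end{lemma}

\subsection{The Construction}
We use the constants
\[
\beta=\frac MN\ge1\,,\qquad\varphi=\frac{M-k}{n-2}\ge1\,,\qquad\lambda=N+1\,,\qquad\eps=\frac1{10n}\,.
\]
Let $m=\max\{1,|\{i:a_i>2\}|\}$. We call $1,\dots,m$ the \emph{left} players and $m+1,\dots,n$ the \emph{right} players. Both groups are nonempty, as $a_n=1$. Within each group, the numbers $a_i$ all lie in $[1,2]$ or all lie in $(2,e)$. So by~\eqref{eq:t2}, every tariff satisfies
\begin{equation}\label{eq:side}
b_i\le\varphi+b_j\qquad\text{for players $i<j$ of the same group.}
\end{equation}

A \emph{gadget} consists of a finite set of jobs, a closed interval called its \emph{core}, and a finite set of points in time called \emph{marks}. Every job is either \emph{owned} by a player or is a \emph{separator}. Ownership only serves to define $S$, and every machine can process every job. The marks will later carry prices. Note that nothing in the following example depends on a tariff.

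\begin{example}\label{ex:main}
Gadget $G_0$ has core $[1,2]$ and the two marks $0$ and $3/2$. Each player $i$ owns one job of weight $(\varphi+1)a_i$ that is fixed on the core.

To build $G_{r+1}$, shift and scale time in $G_r$ so that its core is an interval $[-c,c]$, and so that the core, all windows and all marks lie in $(-\eps,\eps)$. Choose $\eta$ with $0<3n\eta\le\eps$ such that
\begin{equation}\label{eq:eta}
\text{no two marks of $G_r$ have a distance in }(2c,\,2c+3n\eta]\,.
\end{equation}
This is possible because there are finitely many marks. Let
\[
p_i=1-2c-3i\eta\,,\qquad\text{so that}\qquad 1-2c>p_1>\dots>p_n\ge1-3\eps\,.
\]
Gadget $G_{r+1}$ has core $[-c,N+c]$ and consists of the following parts; see Figure~\ref{fig:gadget}.
\begin{description}
\item[Copies.] There are $N+1$ copies of $G_r$, with their jobs and marks. Copy $q$ is shifted by $q$, for $q=0,\dots,N$.
\item[Cells.] Every player $i$ has a \emph{cell}, an interval of length $\eta+p_i$. The cells of $n,n-1,\dots,m+1$ are placed side by side in this order, starting at $N+\frac12$ and going right. The cells of $m,m-1,\dots,1$ are placed likewise, starting at $-\frac12$ and going left. The \emph{inner end} of a cell is the one closer to the core. The piece of length $\eta$ at the inner end is the \emph{post}, and the rest is the \emph{slot}. Each cell gets a \emph{post mark} and a \emph{slot mark}, at distances $\eta/2$ and $3\eta/2$ from its inner end.
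\item[Separators.] In every cell except the two outermost ones, those of players $1$ and $m+1$, there are $n$ separators of weight $\varphi\lambda^r$ fixed on the post.
\item[Long jobs.] Every player $i$ owns $N$ new jobs with weight $a_i\lambda^r$ and processing time $p_i$. Their window is the smallest interval that contains the new core and cell $i$.
\end{description}
Finally, fix $R\ge1$. Let $E^-$ and $E^+$ be intervals that adjoin the core of $G_R$ on the left and on the right, and whose interiors together contain all marks outside that core. The game consists of the jobs of $G_R$ and two more jobs owned by each player $i$. These have weight $a_i\lambda^R$ and are fixed on $E^-$ and $E^+$, respectively. We let $S_i$ be the set of all jobs owned by player $i$.\eoe
\end{example}

\begin{figure}[tb]
\centering
\setlength{\unitlength}{1mm}
\begin{picture}(126,27)
\put(0,20){\makebox(0,0)[l]{$S_i$}}
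\put(0,9){\makebox(0,0)[l]{better}}
\multiput(31,17)(17,0){4}{\framebox(5,6){\scriptsize$G_r$}}
\multiput(36.5,18)(17,0){3}{\framebox(11,4){\scriptsize$i$}}
\multiput(31,6)(17,0){4}{\framebox(5,6){\scriptsize$G_r$}}
\put(13,7){\framebox(12,4){\scriptsize$1$}}
\put(93,7){\rule{1mm}{4mm}}
\put(94,7){\framebox(10,4){\scriptsize$3$}}
\put(105,7){\framebox(11,4){\scriptsize$2$}}
\put(11,4){\vector(1,0){112}}
\put(33.5,1.5){\makebox(0,0){\scriptsize$0$}}
\put(50.5,1.5){\makebox(0,0){\scriptsize$1$}}
\put(67.5,1.5){\makebox(0,0){\scriptsize$2$}}
\put(84.5,1.5){\makebox(0,0){\scriptsize$3$}}
\end{picture}
\caption{Gadget $G_{r+1}$ for $n=N=3$ and $m=1$, not to scale. Long jobs are labeled by their owner. Top: in $S$, player $i$ processes her long jobs between the cores of the copies, where they cover the cells of the copies. Bottom: in the better solution, each machine processes one long job of every player, and a separator (black).}\label{fig:gadget}
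\end{figure}

\begin{proof}[of Lemma~\ref{lem:main}(a) and (b)]
We first show that player $i$ can process all her jobs of $G_r$ within its core. This is clear for $r=0$. In $G_{r+1}$, the cores of the copies leave $N$ gaps of length $1-2c>p_i$, and she puts one long job into each gap. Hence $S_i$ is feasible. Her jobs in $G_r$ have weight $a_i\sigma_r$, where $\sigma_0=\varphi+1$ and $\sigma_{r+1}=\lambda\sigma_r+N\lambda^r$. That is,
\begin{equation}\label{eq:sigma}
\sigma_r=(\varphi+1)\lambda^r+rN\lambda^{r-1}\,,
\end{equation}
and (a) holds with $W=\sigma_R+2\lambda^R$.

A better solution is also defined recursively. In $G_0$ it processes nothing. In $G_{r+1}$ it uses the solution for $G_r$ in every copy. In addition, each machine processes one separator on each of the $n-2$ posts that have separators, and for every $i$ one long job of player $i$ in slot $i$. There are enough long jobs since $N\ge n$, and the cells are disjoint from all windows of the copies. The weight $o_r$ per machine satisfies $o_0=0$ and $o_{r+1}=\lambda o_r+(M-k+A)\lambda^r$, so $o_R=R(M-k+A)\lambda^{R-1}$. Therefore
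\[
\frac{w(\opt)}W\ge\frac{nR\,(M-k+A)}{RN+(\varphi+3)\lambda}\,,
\]
which gives (b) when $R$ is large enough.\qed
\end{proof}

\subsection{Excluding All Deviations}
Fix a tariff $(v,b)$. We put nonnegative \emph{prices} on the marks. In $G_0$, mark $0$ has price $\beta v$ and mark $3/2$ has price $\beta v\sigma_0$. In $G_{r+1}$, every copy keeps the prices of $G_r$. The slot mark of cell $i$ has price $b_i\lambda^r$. A post mark has price $\varphi\lambda^r$ if its cell has separators, and price $0$ otherwise. The price of a set of points in time is the total price of the marks in it.

\begin{lemma}\label{lem:price}
For every $r\ge0$, gadget $G_r$ has the following properties.
\begin{itemize}
\item[\textup{(i)}] The core has price $\beta v\sigma_r$, and its complement has price $\beta v\lambda^r$.
\item[\textup{(ii)}] No closed interval of the same length as the core has a higher price than the core.
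\item[\textup{(iii)}] Wherever a job is processed within its window, the open interval that it occupies has a price of at least its tariff value.
\end{itemize}
\end{lemma}

Property (ii) is what controls the intermediate positions of a long job. Among the copies, such a job covers a full period except for a piece about as long as a core. By (ii), it cannot avoid more of the price than it does in $S$.

\begin{proof}
For $r=0$, (i) holds by definition. An interval of length $1$ contains at most one mark, which gives (ii). Property (iii) holds because $b_i\sigma_0\le\beta v\sigma_0$.

Assume the lemma for $G_r$, and write $X=\beta v\sigma_r$ and $Y=\beta v\lambda^r$. Let $\mu$ denote prices in $G_{r+1}$. For comparison, let $\nu$ denote the prices obtained by placing a copy of $G_r$ at \emph{every} integer, without any cells. Then
\begin{align}
\nu(I)&=X+Y&&\text{for half-open intervals $I$ of length $1$,}\label{eq:nu1}\\
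\nu(I)&\le X&&\text{for closed intervals $I$ of length at most $2c+3n\eta$.}\label{eq:nu2}
\end{align}
Here \eqref{eq:nu1} follows from periodicity and (i). An interval as in \eqref{eq:nu2} has length at most $3\eps$, so it contains marks of at most one copy. By~\eqref{eq:eta}, these marks lie in a closed interval of length $2c$, and (ii) applies.

\smallskip\noindent\emph{Property} (i). Outside the new core lie the marks to the left of the core of copy $0$, those to the right of the core of copy $N$, and those of the new cells. The first two groups together have price $Y$. By~\eqref{eq:t1}, the cells have price
\[
\Bigl((n-2)\varphi+\sum\nolimits_ib_i\Bigr)\lambda^r=Mv\lambda^r=NY\,.
\]
So the complement of the core has price $(N+1)Y=\beta v\lambda^{r+1}$. The core has price $(N+1)(X+Y)-Y=(N+1)X+NY=\beta v\sigma_{r+1}$.

\smallskip\noindent\emph{Property} (ii). Let $I$ be a closed interval of length $N+2c$. If $I$ contains no mark of a new cell, split it into $N$ half-open unit intervals and a closed interval of length $2c$. Then \eqref{eq:nu1} and \eqref{eq:nu2} give $\mu(I)\le\nu(I)\le N(X+Y)+X$, as required.

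Otherwise, suppose that $I$ contains a mark of a new cell on the right; the left side is treated in the same way. Count these cells outwards from $1$, and let the $t$-th be the last one with a mark in $I$, so $1\le t<n$. Every cell has length at least $1-3\eps$. Hence the left endpoint of $I$ is at least
\[
\tfrac12+(t-1)(1-3\eps)-2\eps=(t-1+\eps)+(\tfrac12-3t\eps)>t-1+\eps\,.
\]
So $I$ misses the $t$ copies $0,\dots,t-1$, as well as all cells on the left. By \eqref{eq:t1} and~\eqref{eq:sigma}, a cell has price at most $(\varphi+v)\lambda^r\le v(\varphi+1)\lambda^r\le X$. Thus
\[
\mu(I)\le(N+1-t)(X+Y)+tX\le(N+1)X+NY\,.
\]

\smallskip\noindent\emph{Property} (iii). For the jobs of the copies this holds by induction. A new separator covers a post mark whose price equals its weight. It remains to consider a new long job of a player $i$, which has tariff value $b_i\lambda^r$. We assume that $i$ is a right player, as the other case is its mirror image. Let $z_j$ be the inner end of cell $j$. The job occupies an interval $I=(x,x+p_i)$ with $-c\le x\le z_i+\eta$, and we distinguish three cases.

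\emph{Case 1: $x\le N-\eps$.} Then $I\subseteq(-\eps,N+1-\eps)$. In this range $\nu$ only counts copies that are present in $G_{r+1}$, so $\mu(I)\ge\nu(I)$. Since $1-p_i\le2c+3n\eta$, we get from \eqref{eq:nu1} and \eqref{eq:nu2} that
\[
\nu(I)=\nu\bigl((x,x+1]\bigr)-\nu\bigl([x+p_i,x+1]\bigr)\ge Y\ge b_i\lambda^r\,.
\]

\emph{Case 2: $N-\eps<x\le z_i$.} Let $j$ be the right player for whom $z_j$ is smallest subject to $z_j\ge x$. Then $j\ge i$. If $j=n$, we have
\[
z_j+2\eta<x+\tfrac12+\eps+2\eta<x+1-3\eps\le x+p_i\,.
\]
If $j<n$, we have $z_{j+1}<x$, and so
\[
z_j+2\eta=z_{j+1}+p_{j+1}+3\eta<x+p_j\le x+p_i\,.
\]
In either case $I$ contains both marks of cell $j$. If $j=i$, the slot mark alone has price $b_i\lambda^r$. If $j>i$, cell $j$ is not outermost and therefore has separators. Then $\mu(I)\ge(\varphi+b_j)\lambda^r\ge b_i\lambda^r$ by~\eqref{eq:side}.

\emph{Case 3: $z_i<x\le z_i+\eta$.} Then $I$ contains the slot mark $z_i+3\eta/2$, which has price $b_i\lambda^r$.\qed
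\end{proof}

\begin{proof}[of Lemma~\ref{lem:main}(c)]
Take the prices of $G_R$. By (i), the marks on either side of the core have total price at most $\beta v\lambda^R$. Raise the price of one mark on each side until both totals equal $\beta v\lambda^R$. Now (iii) also holds for the jobs fixed on $E^-$ and $E^+$, and the sum of all prices is $\beta v(\sigma_R+2\lambda^R)=\beta vW$. The jobs on one machine occupy disjoint open intervals, so their total tariff value is at most $\beta vW$.\qed
\end{proof}

\subsection{The Price of Anarchy}
\begin{proof}[of Theorem~\ref{thm:main}]
We use the flat profile for the $k$-collusion \poa, and the geometric profile for the combined \poa.

If $\alpha\ge\max\{1,\alpha_0\}$, apply Lemma~\ref{lem:main} with $M=\alpha n$ and $N=n$. By (a) and (c), the solution $S$ meets the hypothesis of Lemma~\ref{lem:test}. By (a) and (b), we have $w(\opt)/w(S)\ge(1-\delta)(M-k+A)/A$. The claim follows from~\eqref{eq:ratio} as $\delta\to0$.

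If $1\le\alpha<\alpha_0$, let $M=\alpha_0n=n+k-2$, which is an integer larger than $n$. Write $\alpha=\theta+(1-\theta)\alpha_0$ with $0<\theta\le1$. Apply Lemma~\ref{lem:main} twice, once with $N=M$ and once with $N=n$. The two games have the same profile and the same tariffs. Scale their weights so that $W=\theta$ in the first and $W=1-\theta$ in the second, omitting the second if $\theta=1$, and place them in disjoint periods of time.

In the resulting game, the union $S$ of the two solutions has $w(S_i)=a_i$. Every feasible set has tariff value at most $\theta v+(1-\theta)\alpha_0v=\alpha v$, so Lemma~\ref{lem:test} applies with $W=1$. Moreover,
\[
\frac{w(\opt)}{w(S)}\ge(1-\delta)\Bigl(\frac\theta{\alpha_0}+1-\theta\Bigr)\frac{M-k+A}A=(1-\delta)\,\frac\alpha{\alpha_0}\cdot\frac{M-k+A}A\,.
\]
Again \eqref{eq:ratio} gives the claim as $\delta\to0$.\qed
\end{proof}

Since $C(\alpha_0)/\alpha_0=(2n-2)/(n+k-2)$, the result for exact equilibria reads as follows.

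\begin{corollary}
For $\alpha=1$, $k\ge2$ and $n\ge3$ identical machines,
\[
1+\frac{n-k}{n+k-2}\ \le\ k\text{-collusion }\poa\ \le\ 1+\frac{n-k}n\,.
\]
In particular, the $2$-collusion $\poa=2-2/n$.
\end{corollary}

We can also say exactly which coalition sizes matter when there are many players.

\begin{corollary}
Fix $\alpha\ge1$, and let $k=k(n)$ and $n\to\infty$. On identical machines, the $k$-collusion \poa\ tends to $\alpha+1$ if and only if $k=o(n)$. Likewise, the combined \poa\ tends to $\sqrt[\alpha]{e}/(\sqrt[\alpha]{e}-1)$ if and only if $k=o(n)$.
\end{corollary}

\begin{proof}
If $k=o(n)$, then $\alpha_0\to1$. So for large $n$, the second case of Theorem~\ref{thm:main} can only occur when $\alpha=1$. In both cases, the lower and upper bounds have the stated limits. Otherwise, $k/n\to\rho>0$ along a subsequence. There $C(\alpha)\to\alpha+1-\rho$, and
\[
D(\alpha)\to\Bigl(1-\bigl(1-\tfrac\rho\alpha\bigr)e^{\rho/\alpha}\,e^{-1/\alpha}\Bigr)^{-1}.
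\]
This is smaller than $(1-e^{-1/\alpha})^{-1}$, because $(1-y)e^y<1$ for $y>0$.\qed
\end{proof}

\section{Conclusions}
For coalitions of size $o(n)$, the structure of scheduling on identical machines offers no asymptotic advantage over arbitrary symmetric set packing, with or without sequential play. The exact price of anarchy on identical machines remains open when $3\le k<n$ and $\alpha<1+(k-2)/n$. The threshold has a concrete source in our construction. All but two of the $n$ cells need a separator with $\varphi\ge1$, while a tight instance can only afford separators of total weight $\alpha n-k$ in the same units. We do not know whether this can be avoided, or whether it points to a slightly better upper bound. Our instances also use weights on many scales, and it would be interesting to know how much collusion helps in exact equilibria when all jobs have the same weight.

\begin{thebibliography}{10}

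\bibitem{AGTW} A.\ Armbruster, F.\ Grandoni, A.\ Tinguely, and A.\ Wiese. Improved approximation algorithms for non-preemptive throughput maximization. arXiv:2603.29451, 2026.

\bibitem{BarNoy} A.\ Bar-Noy, S.\ Guha, J.\ Naor, and B.\ Schieber. Approximating the throughput of multiple machines in real-time scheduling. SIAM Journal on Computing, vol 31, 331--352, 2001.

\bibitem{FPPM} B.L.\ Ferguson, D.\ Paccagnan, B.S.R.\ Pradelski, and J.R.\ Marden. Collaborative decision-making and the $k$-strong price of anarchy in common interest games. arXiv:2311.01379, 2023.

\bibitem{HTW} A.\ Hayrapetyan, \'E.\ Tardos, and T.\ Wexler. The effect of collusion in congestion games. In {\em Proceedings of the 38th STOC}, 89--98, 2006.

\bibitem{HP} D.S.\ Hochbaum and A.\ Pathria. Analysis of the greedy approach in problems of maximum $k$-coverage. Naval Research Logistics, vol 45, 615--627, 1998.

\bibitem{ILM} S.\ Im, S.\ Li, and B.\ Moseley. Breaking $1-1/e$ barrier for nonpreemptive throughput maximization. SIAM Journal on Discrete Mathematics, vol 34, 2020.

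\bibitem{JU} J.\ de~Jong and M.\ Uetz. The quality of equilibria for set packing games. arXiv:1709.10289, 2017. All citations refer to this version. A journal version appeared as: The quality of equilibria for set packing and throughput scheduling games. International Journal of Game Theory, vol 49, 2020.

\bibitem{JUW} J.\ de~Jong, M.\ Uetz, and A.\ Wombacher. Decentralized throughput scheduling. In {\em Algorithms and Complexity (CIAC 2013)}, Lecture Notes in Computer Science 7878, 134--145, 2013.

\bibitem{NWF} G.L.\ Nemhauser, L.A.\ Wolsey, and M.L.\ Fisher. An analysis of approximations for maximizing submodular set functions~I. Mathematical Programming, vol 14, 265--294, 1978.

\bibitem{PST} R.\ Paes Leme, V.\ Syrgkanis, and \'E.\ Tardos. The curse of simultaneity. In {\em Proceedings of the 3rd ITCS}, 60--67, 2012.

\end{thebibliography}
\end{document}
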